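# The Number of Linear Pieces of the Group Theoretic Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian of the Fisher–Shapiro dual of an integer program is evaluated by a shortest route problem with $n$ columns on an abelian group $G$ of order $D$. We ask how many linear pieces it can have along a line, and find that the answer depends on the structure of $G$ as well as its order. If $D$ is a prime power and $G$ has exponent $q$, there are at most $nD^{O(\log q)}$ pieces. If all invariant factors of $G$ are at least $q$ and $\mu=\min\{\log q,\log\log D\}$ is large, there can be $D^{\mu^{1/2-o(1)}}$ pieces with $n\le D$. Hence, on a class of abelian groups of prime power order that is closed under subgroups, the number of pieces is polynomially bounded exactly when the exponent is bounded.

## 1. Introduction

The starting point of this paper is the dual problem that Fisher and Shapiro [8] attach to a basis $\bar B$ of the integer programming (IP) problem

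$$\min\ \bar c w\quad\text{s.t.}\quad \bar A w\ge \bar b,\quad w\ge 0\text{ and integer}. \tag{1.1}$$

The basis determines an abelian group

$$G=Z_{q_1}\oplus\cdots\oplus Z_{q_r},\qquad q_1\ge2,\quad q_i\mid q_{i+1},$$

of order $D=|\det\bar B|$. We assume $D\ge2$. The number $q_r$ is the *exponent* of $G$. The basic variables are integer exactly when the vector of nonbasic variables lies in

$$X=\Big\{x\in Z^n_+ \ \Big|\ \sum_j\alpha_jx_j=\beta\Big\},$$

where $\alpha_j,\beta\in G$ are the images of the nonbasic columns and of $\bar b$. We assume $X\neq\emptyset$. Let $c$ be the vector of reduced costs, and write the non-negativity of the basic variables as $Nx\le b$. The dual problem maximizes

$$L(u)=-ub+\min_{x\in X}(c+uN)x$$

subject to $u\ge0$ and $c+uN\ge0$.

The primal-dual ascent algorithm of [8] moves along a line until the slope of $L$ changes. That paper uses only the fact that the number of such changes is finite. Our question is how large it can be. On a dual feasible segment, $L$ differs by an affine function from

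$$f(\theta)=\min_{x\in X}c(\theta)x,\qquad 0\le\theta\le1, \tag{1.2}$$

where the costs $c_j(\theta)$ are affine and non-negative. Let $P(G,n)$ be the largest number of linear pieces of a function (1.2) on $G$ with at most $n$ columns. The pieces correspond to vertices of a planar projection of Gomory's corner polyhedron [10]. Since one evaluation of $L$ takes time polynomial in $n$ and $D$, it is natural to ask whether $P(G,n)$ is polynomial as well.

For general networks with $D$ nodes the corresponding number is $D^{\Theta(\log D)}$. The upper bound is due to Gusfield [12] and the lower bound to Carstensen [5], and Gajjar and Radhakrishnan [9] extended the latter to planar networks. Carstensen [6] also gave parametric knapsack problems with many pieces, using large coefficients. Further results appear in [13] and in the survey [15]. The network constructions do not apply to (1.2), where the arcs of a route may be traversed in any order and their costs do not depend on the current node.

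A polynomial bound for every $G$ would have followed from the $\tau$-conjecture for Newton polygons [14], because the characters of $G$ express the generating function of the solutions with all $x_j<D$ as a sum of $D$ products of sparse polynomials. That conjecture was recently disproved [20]. Its failure does not by itself decide the question for any group.

We prove the following bounds, in which logarithms are to base 2 and $C$ is an absolute constant:

$$P(G,n)\le n\prod_{i=1}^r q_i^{\,C\log q_i}\le nD^{C\log q_r}\qquad\text{if $D$ is a prime power;} \tag{1.3}$$

$$P(G,D)\ge D^{\sqrt\mu/\log^3\mu}\qquad\text{if } \mu=\min\{\log q_1,\log\log D\}\text{ is sufficiently large.} \tag{1.4}$$

For example, among groups of order $2^k$, the number of pieces is polynomial for $Z_2^k$ and superpolynomial for $Z_{2^k}$. Gusfield's argument gives only $nD^{O(\log\log D)}$ for both.

The proof of (1.3) works in the group algebra of $G$ in characteristic $p$, where $p$ is the prime dividing $D$. The use of nilpotence in this algebra goes back to Olson [16]. Its combination with a linear order appears in the work of Petrov [17] and of Sawin and Tao [18] on the cap set method. Keeping only a least-cost linear basis of partial solutions is an idea from parameterized algorithms [4]. Our addition is a splitting property of these bases, which makes the number of states shrink along Gusfield's recursion.

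The proof of (1.4) makes one Lagrange multiplier serve many digits of $\theta$. This is possible because polynomial multiplication is sparse up to a correction of low rank. Results of that kind originate with Alman and Williams [2] and Dvir and Liu [7]. The decomposition in [7] needs a field extension, whereas we need integer constraints with small coefficients, so we prove the required version in full.

Section 2 contains the upper bounds and section 3 the lower bound. In section 4 we return to the IP problem and the ascent algorithm. Section 5 records what remains open, and Appendix A proves the lemma on polynomial multiplication.

## 2. Upper Bounds on the Number of Pieces

We begin with the bound that holds for every group. It combines the doubling argument of [12] with Gomory's inequality.

**Lemma 2.1.** $P(G,n)\le n(2D)^{\lceil\log\log D\rceil}$.

**Proof:** Problem (1.2) always has an optimal solution with $\prod_j(x_j+1)\le D$ (see [10]), and hence one with at most $\log D$ nonzero components. For $\lambda\in G$, let $f_0(\lambda;\theta)$ be the least cost of reaching $\lambda$ with a multiple of one column. Put

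$$f_{i+1}(\lambda;\theta)=\min_{\lambda'\in G}\{f_i(\lambda';\theta)+f_i(\lambda-\lambda';\theta)\}.$$

Each of these functions is either identically $+\infty$ or concave and piecewise linear, and $f_0(\lambda;\cdot)$ has at most $n$ pieces. A sum or a minimum of concave functions has at most as many pieces as its terms have in total. Each step therefore multiplies the bound by at most $2D$. Finally, $f=f_i(\beta;\cdot)$ for $i=\lceil\log\log D\rceil$. ∎

The factor $D$ is paid at every step because every group element is treated as a possible midpoint. We now show that far fewer midpoints are needed when the $q_i$ are small powers of one prime $p$. For the rest of this section, assume that $D$ is a power of $p$.

Let $R=F_p[G]$ be the group algebra. Let $g_i\in R$ correspond to a generator of $Z_{q_i}$, and put $t_i=g_i-1$. Then $t_i^{q_i}=0$, and the monomials $\prod t_i^{a_i}$ with $0\le a_i<q_i$ form a basis of $R$. Give such a monomial the weight $\sum_i a_i/q_i$. For real $\tau\ge0$, let $R_\tau$ be the span of the monomials of weight greater than $\tau$, and put $\rho(\tau)=\dim R/R_\tau$. Each $R_\tau$ is an ideal, and

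$$R_{\tau/2}R_{\tau/2}\subseteq R_\tau,\qquad R_r=0,\qquad \rho(\tau)=1\ \text{ for }\tau<1/q_r. \tag{2.1}$$

For $x\in Z^n_+$, let $[x]\in R$ be the group element $\sum\alpha_jx_j$. Thus $[x+x']=[x][x']$.

Fix $\theta$. Write $x\prec x'$ if $(c(\theta)x,x_1,\dots,x_n)$ is lexicographically smaller than the corresponding vector for $x'$. This total order is preserved by addition and has least element $0$. By Dickson's lemma it is a well-ordering.

**Definition 2.1.** A vector $x\in Z^n_+$ is *$\tau$-basic* at $\theta$ if

$$[x]\notin R_\tau+\operatorname{span}\{[x']\mid x'\prec x\}.$$

The set of these vectors is denoted by $\mathcal B_\tau(\theta)$.

The images of the $\tau$-basic vectors are independent modulo $R_\tau$, so $|\mathcal B_\tau(\theta)|\le\rho(\tau)$. By induction along $\prec$, every $[x]$ is congruent modulo $R_\tau$ to a combination of images of $\tau$-basic vectors $x'\preceq x$. The vector $0$ is always $\tau$-basic.

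Since $R_r=0$, the set $\mathcal B_r(\theta)$ consists of the $\prec$-least route to each reachable group element. In particular, it contains an optimal solution of (1.2).

**Lemma 2.2.** Every nonzero $\tau$-basic vector can be written as $x=x'+e_j+x''$, where $x'$ and $x''$ are $\tau/2$-basic and the unit vector $e_j$ is $\tau$-basic.

**Proof:** A vector $y$ fails to be $\tau$-basic exactly when $R_\tau$ contains an element

$$[y]-\sum_{y'\prec y}\gamma_{y'}[y'] \tag{2.2}$$

with finitely many nonzero coefficients $\gamma_{y'}\in F_p$. Multiplying (2.2) by $[v]$ gives an element of the same form for $y+v$. Hence every non-negative vector below a $\tau$-basic vector in the componentwise order is $\tau$-basic.

Likewise, the product of two elements (2.2) for $y$ and $v$ is such an element for $y+v$. By (2.1), if neither $y$ nor $v$ is $\tau/2$-basic, then $y+v$ is not $\tau$-basic.

Now let $x'$ be componentwise maximal among the $\tau/2$-basic vectors with $x'\le x$ and $x'\ne x$. Choose $j$ with $x'+e_j\le x$, and put $x''=x-x'-e_j$. The vector $e_j\le x$ is $\tau$-basic. If $x''=0$, we are done. Otherwise $x'+e_j$ is not $\tau/2$-basic, by maximality. Since $x$ is $\tau$-basic, $x''$ must be $\tau/2$-basic. ∎

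**Theorem 2.1.** There is an absolute constant $C$ with the following property. If $D$ is a prime power, then $[0,1]$ can be partitioned into at most $n\prod_i q_i^{\,C\log q_i}$ intervals, on each of which every reachable group element has a fixed shortest route. In particular, (1.3) holds.

**Proof:** Intervals may be single points. The order of two given vectors changes at most once as $\theta$ increases. Thus, given $k\ge1$ vectors, any interval splits into at most $1+\binom k2\le k^2$ intervals on which their order is constant.

We first control the middle column in Lemma 2.2. Put

$$J_\tau(\theta)=\big\{j\ \big|\ [e_j]\notin R_\tau+\operatorname{span}\{[e_i]\mid e_i\prec e_j\}\big\}.$$

This set has at most $\rho(\tau)$ elements and contains every $j$ for which $e_j$ is $\tau$-basic. It depends only on which column is least among those with each given group element, and on the order of these least columns. Each column is least for its group element on an interval. Hence $[0,1]$ splits into at most $n$ intervals on which the least columns are fixed. It then splits into at most $nD^2$ intervals on which all the sets $J_\tau$ are fixed.

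Consider a subinterval of one of these on which $\mathcal B_{\tau/2}$ is also fixed. By Lemma 2.2, the nonzero members of $\mathcal B_\tau(\theta)$ lie in the fixed set

$$\mathcal C=\mathcal B_{\tau/2}+\{e_j\mid j\in J_\tau\}+\mathcal B_{\tau/2},\qquad |\mathcal C|\le\rho(\tau)^3.$$

Since $\mathcal C\cup\{0\}$ contains all the $\tau$-basic vectors, the test in Definition 2.1 is unchanged when $x'$ is restricted to $\mathcal C\cup\{0\}$. The order on $\mathcal C$ therefore determines $\mathcal B_\tau(\theta)$. The subinterval splits into at most $\rho(\tau)^6$ intervals on which $\mathcal B_\tau$ is fixed.

For $\tau<1/q_r$ we have $\mathcal B_\tau=\{0\}$. Doubling $\tau$ repeatedly, we find that $\mathcal B_r$ is fixed on each of at most

$$nD^2\prod_{j\ge0}\rho(r2^{-j})^6 \tag{2.3}$$

intervals.

It remains to estimate this product. For any $s>0$,

$$\rho(\tau)\le \exp(s\tau)\prod_i\sum_{a\ge0}\exp(-sa/q_i)\le \exp(s\tau)\prod_i(1+q_i/s).$$

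Taking $\tau=r2^{-j}$ and $s=2^{j/2}$ gives

$$\ln\rho(r2^{-j})\le r2^{-j/2}+\sum_i\ln(1+q_i2^{-j/2}).$$

For a given $i$, the terms with $j\le2\log q_i$ total $O(\log^2q_i)$, and the others total $O(1)$. Hence $\sum_j\ln\rho(r2^{-j})=O(\sum_i\log^2q_i)$. Substituting in (2.3) completes the proof. ∎

## 3. Construction of Lagrangians with Many Pieces

We now show that the degree of the polynomial in (1.3) must grow with the exponent.

The parameter $\theta$ will be written with $M$ digits. A solution will make one choice from each of several classes, and an optimal choice will copy some of the digits. For a class to respond to digit $t$, the effect of the earlier digits on its costs must be cancelled. A Lagrange multiplier can do this, but using one equation per digit would make the group as large as the number of pieces. We therefore let many digits share an equation. Each class must then itself cancel what the multiplier carries for the earlier users of that equation. The following lemma makes this amount depend on few digits.

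Let $z$ be an indeterminate. Let $H$ be the $M\times M$ matrix, indexed from $0$, with

$$H_{ti}=z^{t+i}\ \text{ for } i<t,\qquad H_{ti}=0\ \text{ for } i\ge t.$$

The *norm* of a row is the sum of the absolute values of its entries.

**Lemma 3.1.** For every sufficiently large integer $d$ there are positive integers $s,h_0,\sigma,\Delta$, with $s$ a power of two and $h_0,\Delta\ge d$, such that

$$\log s=\Theta(d\log d),\quad \log h_0=O(d\log d),\quad \log\sigma=O(d^{1/2}\log^{5/2}d),\quad \log\Delta=O(d\log^2d),$$

and such that the following holds. Let $h$ be any positive multiple of $h_0$, put $M=sh$, and divide the indices into $s$ consecutive blocks of length $h$. Then there are an integer matrix $V$ with $M$ columns and an $M\times M$ matrix $S$ over $Q[z]$ with these properties:

(a) $V$ has at most $M/d^4$ rows, each of norm at most $\Delta$.

(b) $v^T(H-S)y=0$ for all rational $v,y$ with $Vv=Vy=0$.

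(c) $S_{ti}=0$ for $i\ge t$, and $z^{2i+1}$ divides $S_{ti}$.

(d) Each block row of $S$ has at most $\sigma$ nonzero blocks.

The proof is in Appendix A.

Fix $d$ and $h$ as in the lemma. Let $E$ be the largest power of two not exceeding $c_0d^{1/2}/\log^{3/2}d$. If the constant $c_0>0$ is small enough and $d$ is large, then

$$E(E\sigma)^E\le s,\qquad 6<E\le d. \tag{3.1}$$

Put $k=M/E$. This is a multiple of $h$, and $k\ge s$. The *level* of index $t$ is $l(t)=\lfloor t/k\rfloor$. In this section $t\equiv t'$ means congruence modulo $k$. Define

$$\omega_t=z^{t+2Ml(t)},\qquad \eta_t=z^t\omega_t,\qquad \bar S_{ti}=z^{2Ml(t)}S_{ti},\qquad W_{ti}=\sum_{t'\equiv t,\ t'<t}\bar S_{t'i}.$$

We regard $z$ as a small positive number. Estimates $O(\cdot)$ involving $z$ refer to $z\to0$ with everything else fixed. By (c),

$$W_{ti}=O(z\eta_i),\qquad\text{and}\qquad W_{ti}=0\ \text{ unless } l(i)<l(t). \tag{3.2}$$

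Let $A$ be the integer matrix with the following rows:

- For each residue modulo $k$, there is the incidence vector of the indices having that residue.
- For each level, there is a copy of $V$ in which the columns outside that level are replaced by zeros.

Then $A$ has at most $k+EM/d^4\le2k$ rows, each of norm at most $\Delta$. For $y\in Z^M$, put $\theta(y)=\sum_iy_iz^i$.

**Lemma 3.2.** For every $y\in Z^M$ with $Vy=0$ there is a row vector $\pi$ over $Q[z]$ such that

$$\omega_t\theta(y)+(\pi A)_t=\eta_ty_t-(Wy)_t+O(z\eta_t)\qquad\text{for all }t.$$

**Proof:** Applying (b) to each power of $z$ gives $(H-S)y=V^T\xi$ for some vector $\xi$ over $Q[z]$. Give the row of residue $j$ the multiplier $-\sum_{t\equiv j}(\bar Sy)_t$. Give the copy of $V$ for level $l$ the multipliers $-z^{2Ml}\xi$. Then

$$(\pi A)_t=-z^{2Ml(t)}(Hy)_t-\sum_{t'\equiv t,\ t'\ne t}(\bar Sy)_{t'}.$$

In the last sum, the terms with $t'<t$ total $(Wy)_t$. Those with $t'>t$ are divisible by $z^{2Ml(t)+2M}$ and so are $O(z\eta_t)$. Finally,

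$$\omega_t\theta(y)=z^{2Ml(t)}(Hy)_t+\eta_ty_t+O(z\eta_t).$$

Adding the two equations gives the result. ∎

Draw an arc from block $a$ to block $a'$ if the $(a,a')$ block of $W$ is nonzero. By (d), at most $E\sigma$ arcs leave a block. By (3.2), every arc lowers the level. Let $I_a$ be the union of the blocks reachable from $a$, including $a$ itself. By (3.1),

$$|I_a|\le (E\sigma)^Eh\le k.$$

For a vector $y$, let $y^a$ agree with $y$ on $I_a$ and vanish elsewhere. By construction, $(Wy)_t=(Wy^a)_t$ for $t\in I_a$.

Put $T=s\Delta$. Let $\mathcal V_a$ be the set of integer vectors in $[-T,T]^M$ supported on $I_a$, and define

$$\gamma(v,\theta)=\sum_t\Big(\tfrac12\eta_tv_t^2-v_t(Wv)_t-\theta\omega_tv_t\Big).$$

This cost is affine in $\theta$. Consider the multiple choice problem

$$\min\ \sum_a\gamma(v_{(a)},\theta)\quad\text{s.t.}\quad \sum_aAv_{(a)}=0,\quad v_{(a)}\in\mathcal V_a\ \text{ for each block }a. \tag{3.3}$$

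Let $Y$ be the set of integer vectors $y\in[-T,T]^M$ with $Vy=0$ and $\sum_aAy^a=0$.

**Lemma 3.3.** We have $|Y|\ge(T+1)^{(E-6)k}$. If $z>0$ is sufficiently small, then for every $y\in Y$ the choice $v_{(a)}=y^a$ is the unique optimal solution of (3.3) at $\theta=\theta(y)$.

**Proof:** The set $Y$ is defined by at most $3k$ homogeneous integer equations, each of norm at most $s\Delta=T$. On $\{0,\dots,T\}^M$, each left side takes at most $T^2+1\le(T+1)^2$ values. Hence at least $(T+1)^{M-6k}$ of these vectors agree in all the left sides. Subtracting one of them from each gives that many members of $Y$.

Now fix $y\in Y$, take $\pi$ from Lemma 3.2, and put $\tilde\gamma(v)=\gamma(v,\theta(y))-\pi Av$. For $v\in\mathcal V_a$ and $\delta=v-y^a$, substitution gives

$$\tilde\gamma(v)-\tilde\gamma(y^a)=\sum_{t\in I_a}\Big(\tfrac12\eta_t\delta_t^2-v_t(W\delta)_t+O(z\eta_t)\delta_t\Big).$$

Suppose $\delta\ne0$, and let $i$ be the first index with $\delta_i\neq0$. The square terms total at least $\eta_i/2$. The $\eta_t$ decrease with $t$, so by (3.2) the other terms total $O(z\eta_i)$. The difference is therefore positive for small $z$. There are finitely many triples $(y,a,v)$, so one bound on $z$ serves for all of them.

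Thus $y^a$ is the unique minimizer of $\tilde\gamma$ on $\mathcal V_a$. The choice $(y^a)$ is feasible in (3.3), and the terms $\pi Av_{(a)}$ sum to zero for every feasible choice. This proves the lemma. ∎

**Theorem 3.1.** Let $G$ be any finite abelian group for which $\mu=\min\{\log q_1,\log\log D\}$ exceeds an absolute constant. There is a problem (1.2) on $G$ with $n\le D^{1/3}$ columns and costs $c_j+\theta c'_j$, where $c_j$ and $c_j'$ are positive integers, in which at least $D^{\sqrt\mu/\log^3\mu}$ different vectors are each uniquely optimal for some $\theta$. In particular, (1.4) holds.

**Proof:** Take $d=\lfloor c_1\mu/\log^2\mu\rfloor$ and put $\Gamma=(T+1)^2$. The numbers $E$, $T$ and $\Gamma$ do not depend on $h$. If the constant $c_1>0$ is small enough, the estimates in Lemma 3.1 give

$$\Gamma\le q_1,\qquad \Gamma^{6sh_0}\le D.$$

Let $h$ be the largest multiple of $h_0$ for which $k=sh/E$ satisfies $\Gamma^{6k}\le D$. Then

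$$\Gamma^{6k}\le D<\Gamma^{12k}=(T+1)^{24k}. \tag{3.4}$$

If $\Gamma^w\le q$, the homomorphism $Z^w\to Z_q$ given by $v\mapsto\sum_{i<w}v_i\Gamma^i$ has no nonzero kernel vector with all $|v_i|<\Gamma$. Since

$$\sum_i\Big\lfloor\frac{\log q_i}{\log\Gamma}\Big\rfloor\ge\frac{\log D}{2\log\Gamma}\ge3k,$$

there is a homomorphism $\psi:Z^{3k}\to G$ with the same property.

Introduce one column for each block $a$ and each $v\in\mathcal V_a$. Its cost is $\gamma(v,\theta)$ and its group element is $\psi(e_a,Av)$. Here $e_a\in Z^s$ is a unit vector, and $(e_a,Av)$ is padded with zeros to length $3k$. Put $\beta=\psi(\mathbf 1,0)$. The number of columns is at most $s(2T+1)^k\le\Gamma^{2k}\le D^{1/3}$.

A sum of at most $s$ vectors $(e_a,Av)$ differs from $(\mathbf 1,0)$ by at most $s\Delta T<\Gamma$ in each entry. Hence the members of $X$ with $\sum_j x_j\le s$ are exactly the feasible choices in (3.3), and all of them have $\sum_jx_j=s$.

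Fix a rational $z\le1/2$ small enough for Lemma 3.3. The values $\theta(y)$ lie in $[-2T,2T]$. Map this interval affinely onto $[0,1]$ and clear denominators in the costs. Then add $C_0(1+\theta)$ to every cost. For a large integer $C_0$, all cost coefficients are positive, and a vector with $\sum_jx_j>s$ costs more than any vector with $\sum_jx_j=s$.

Every $y\in Y$ now gives a solution that is uniquely optimal for some $\theta$. These solutions are distinct because the sets $I_a$ cover all the indices. By Lemma 3.3 and (3.4), there are at least $D^{(E-6)/24}$ of them. Since $E=\Omega(\sqrt\mu/\log^{5/2}\mu)$, this is at least $D^{\sqrt\mu/\log^3\mu}$ for large $\mu$.

Only finitely many vectors can be optimal, so each unique optimum stays optimal on an interval of positive length. Different unique optima have different affine cost functions. They therefore give different linear pieces. ∎

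## 4. Consequences for the IP Dual Problem

Theorem 2.1 applies directly to $L$ on every dual feasible segment. We must still check that the examples of Theorem 3.1 arise from an IP problem. They do so even when the basis is required to be optimal.

**Lemma 4.1.** Let $G$ be as in Theorem 3.1. There is a problem (1.1), with $r$ constraints and at most $D$ variables, whose linear programming relaxation has an optimal basis with group $G$ and with the following property. On the dual feasible segment $u=\theta e_1$, $0\le\theta\le1$, the Lagrangian is strictly increasing and has at least $D^{\sqrt\mu/\log^3\mu}$ linear pieces.

**Proof:** Take the data of Theorem 3.1. Represent $\alpha_j$ and $\beta$ by integer vectors $a_j$ and $\bar b$ whose $i$-th entries lie in $[0,q_i)$. Let $\bar B=\operatorname{diag}(q_1,\dots,q_r)$. For positive integers $C_1,C_2$, put $\bar a_j=a_j+C_1q_1c'_je_1$ and consider

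$$\min\ C_2\sum_iq_iw_i+\sum_j\big(C_2\mathbf 1^T\bar a_j+C_1c_j\big)x_j\quad\text{s.t.}\quad \bar Bw+\sum_j\bar a_jx_j\ge\bar b,$$

with $w$ and $x$ non-negative and integer. There are $n+r\le D$ variables. The basis $\bar B$ is feasible. The reduced costs are $C_1c_j$ for $x_j$ and $C_2$ for each surplus variable, so $\bar B$ is optimal.

At $u=\theta e_1$, the cost of $x_j$ in the shortest route problem is

$$C_1(c_j+\theta c_j')+\theta a_{1j}/q_1,$$

and each surplus variable costs at least $C_2-1$. Choose $C_1\ge2$ so large that the terms $\theta a_{1j}/q_1\in[0,1)$ disturb none of the unique optima in Theorem 3.1. Then choose $C_2$ so large that no shortest route uses a surplus variable. This gives the required number of pieces.

Since $\beta\ne0$, every optimal $x$ is nonzero. The slope of $L$ is therefore $(Nx-b)_1>C_1-1>0$. ∎

When $G$ is cyclic, this problem has one constraint and one multiplier, so there is no choice of ascent direction. Started at $u=0$, the primal-dual algorithm of [8] stops at every change of slope in $(0,1)$. For every large $D$ it can therefore require $D^{(\log\log D)^{1/2-o(1)}}$ iterations. This statement concerns the step rule of that algorithm; other methods need not visit every piece.

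The two theorems also give a classification.

**Theorem 4.1.** (a) Let $\mathcal G$ be a class of abelian groups of prime power order that is closed under taking subgroups. Then $P(G,n)$ is bounded on $\mathcal G$ by a polynomial in $n$ and $D$ if and only if the exponents of the groups in $\mathcal G$ are bounded.

(b) Let $G=Z_q^r$ with $q$ a prime power, and suppose $\mu=\min\{\log q,\log\log D\}$ is sufficiently large. Then

$$D^{\sqrt\mu/\log^3\mu}\le P(G,D)\le D^{O(\mu)}.$$

**Proof:** If the exponents are bounded, Theorem 2.1 gives a polynomial bound. If they are not, $\mathcal G$ contains cyclic groups of arbitrarily large order, and Theorem 3.1 applies to them with $\mu=\log\log D$. This proves (a).

In (b), the lower bound is Theorem 3.1. The upper bound is the smaller of the bounds in Lemma 2.1 and Theorem 2.1. ∎

## 5. Conclusions

The order of the group controls the work needed to evaluate the Lagrangian once. It does not determine the number of slopes met along a line. For groups of prime power order, a bounded exponent keeps that number polynomial, while large invariant factors allow it to exceed any fixed power of $D$.

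Two questions remain open. First, the exponent of $D$ in Theorem 4.1(b) is located only between $\mu^{1/2-o(1)}$ and $O(\mu)$. Second, Theorem 2.1 uses a single characteristic. We do not know whether bounded exponent gives a polynomial bound for groups such as $Z_6^r$, for which we have proved only Lemma 2.1.

## Appendix A

### Sparse Representation of Polynomial Multiplication

Here we prove Lemma 3.1. Let $p_1<\dots<p_d$ be the first $d$ odd primes, and put $\Pi_j=p_1\cdots p_j$. By Chebyshev's estimate, $p_d=O(d\log d)$ and $\log\Pi_d=\Theta(d\log d)$.

Let $w_0$ be the largest power of two below $p_d$. Let $\zeta$ be a primitive root of unity of order $w_0\Pi_d$, put $K=Q(\zeta)$, and write $[K:Q]=2e$. An element of $K$ has *size* at most $b$ if it is an integer combination of powers of $\zeta$ whose coefficients have absolute sum at most $b$. For $w$ dividing $w_0\Pi_d$, let $F_w$ be the Fourier matrix of order $w$ over $K$.

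A square matrix is a *layer* if its nonzero off-diagonal entries lie in positions $(a_1,b_1),(a_2,b_2),\dots$ with all these indices distinct. Direct sums of layers are layers, and so are inverses of invertible layers. We use the identities

$$\begin{pmatrix}0&1\\1&0\end{pmatrix}=\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1&1\end{pmatrix}\begin{pmatrix}-1&1\\0&1\end{pmatrix},\qquad
\begin{pmatrix}1&\omega\\1&-\omega\end{pmatrix}=\begin{pmatrix}1&0\\1&-2\end{pmatrix}\begin{pmatrix}1&\omega\\0&\omega\end{pmatrix}.$$

Every permutation is a product of two involutions. By the first identity, every permutation matrix is therefore a product of six layers. By the second identity and the fast Fourier transform, $F_w$ is a product of $O(\log w)$ invertible layers when $w$ is a power of two.

**Lemma A.1.** For $p\in\{p_1,\dots,p_d\}$, the matrix $F_p\oplus F_p$ is a product of $O(\log p)$ layers. After multiplication by a positive integer at most $4p^2$, each layer has entries of size $O(p^3)$.

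**Proof:** Write $F=F_p$. As in Bluestein [3], the identity $ab=\binom{a+b}2-\binom a2-\binom b2$ shows that $F$ becomes a Hankel matrix when its rows and columns are scaled by roots of unity.

Let $w$ be the power of two with $p/2<w<p$. Cut the indices into at most four intervals of length at most $w/2$. Each of the resulting submatrices, at most 16 in number, is a submatrix of a $w\times w$ matrix whose $(a,b)$ entry depends only on $a+b$ modulo $w$. We may take each entry of this larger matrix to be zero or a root of unity. Such a matrix equals $F_w\Lambda F_w$ with $\Lambda$ diagonal.

Permutation matrices and diagonal zero-one matrices on either side extract the submatrix from $(F_w\oplus I)(\Lambda\oplus0)(F_w\oplus I)$ and put it in its place. A diagonal zero-one matrix is the average of two diagonal sign matrices. Hence $F$ is a sum of at most 64 terms $U\Lambda U'$, where $\Lambda$ is diagonal and $U,U'$ are products of $O(\log p)$ invertible layers. The same holds for $F^{-1}=p^{-1}\Sigma F$, where $\Sigma$ is the permutation $a\mapsto-a$.

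Now

$$\begin{pmatrix}I&U\Lambda U'\\0&I\end{pmatrix}=\begin{pmatrix}U&0\\0&U'^{-1}\end{pmatrix}\begin{pmatrix}I&\Lambda\\0&I\end{pmatrix}\begin{pmatrix}U^{-1}&0\\0&U'\end{pmatrix},$$

and multiplying matrices of the form on the left adds their off-diagonal blocks. The lower triangular case is the same. Consequently, each factor in

$$\begin{pmatrix}F&0\\0&F\end{pmatrix}=\begin{pmatrix}0&-p\Sigma\\I&0\end{pmatrix}\begin{pmatrix}I&F\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-F^{-1}&I\end{pmatrix}\begin{pmatrix}I&F\\0&I\end{pmatrix}$$

is a product of $O(\log p)$ layers.

The entries of the matrices $\Lambda$ are sums of at most $w$ roots of unity divided by $4w$ or $4wp$. Every other nonzero entry of a layer is a root of unity times $1/2$, $1$, $2$ or $p$. The multiplier $4wp$ gives the size bound. ∎

The next lemma is the truncation argument used for Kronecker powers by Alman [1]. Put $\kappa=2\sqrt{d\ln d}$.

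**Lemma A.2.** Let $\Phi$ be a Kronecker product of $j\le d$ layers, indexed by $j$-tuples. One can replace by zeros at most a fraction $d^{-8}$ of its rows and at most a fraction $d^{-8}$ of its columns so that, for every remaining nonzero entry, the row and column indices differ in at most $2\kappa$ coordinates.

**Proof:** Each layer is a direct sum of $1\times1$ matrices and triangular $2\times2$ matrices. Hence $\Phi$ is a direct sum of matrices indexed by cubes $\{0,1\}^i$, $i\le d$, in which the $(a,b)$ entry vanishes unless $b\le a$.

In each cube, replace by zeros the rows with more than $i/2+\kappa$ ones and the columns with fewer than $i/2-\kappa$ ones. By Hoeffding's inequality, each of these sets is at most a fraction $\exp(-2\kappa^2/d)=d^{-8}$ of the cube. A remaining pair $b\le a$ differs in at most $2\kappa$ coordinates. ∎

Put $h_0=2^de$, and let $h$ be a multiple of $h_0$. For a vector $v$, write $v(z)=\sum_tv_tz^t$.

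**Lemma A.3.** Let $d$ be large. There are bounds $\Delta=\exp O(d\log^2d)$ and $\sigma_0=\exp O(d^{1/2}\log^{5/2}d)$, depending only on $d$, such that the following holds for every integer $1\le g\le\Pi_d/2$. There are an integer matrix $V_g$ and a $gh\times gh$ matrix $S_g$ over $Q[z]$ with

$$v^TS_gy=v(z)y(z)\qquad\text{for all } v,y\in Q^{gh}\text{ such that } V_gv=V_gy=0.$$

The matrix $V_g$ has at most $gh/d^6$ rows, each of norm at most $\Delta$. Each block row of $S_g$ has at most $\sigma_0$ nonzero $h\times h$ blocks.

**Proof:** Let $j$ be least with $\Pi_j\ge2g$, so that $\Pi_j\le2gp_d$. We pack rational coefficients into elements of $K$, in the manner of Schönhage and Strassen [19]. For $0\le a<g$ and $0\le\nu<h/e$, put

$$\tilde v_{a\nu}=\sum_{i<e}v_{ah+\nu e+i}\,\zeta^i.$$

Put $\tilde v_{a\nu}=0$ for $g\le a<\Pi_j$. Let $\varphi:K\to Q[z]$ be the $Q$-linear map with $\varphi(\zeta^i)=z^i$ for $0\le i<2e$. Then

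$$v(z)y(z)=\sum_{\nu,\nu'}\ \sum_{b=0}^{2g-2}z^{bh+(\nu+\nu')e}\ \varphi\Big(\sum_{a+a'=b}\tilde v_{a\nu}\tilde y_{a'\nu'}\Big). \tag{A.1}$$

Since $\Pi_j\ge2g$, the innermost sums are cyclic convolutions on $Z_{\Pi_j}$.

Following Good [11], identify $Z_{\Pi_j}$ with $\prod_{i\le j}Z_{p_i}$, whose character table is $\bigotimes_{i\le j}F_{p_i}$. Let $\hat v$ be obtained by applying this matrix to $\tilde v$ separately for each $\nu$. By the convolution theorem, each innermost sum in (A.1) is a fixed $K$-linear combination of the products $\hat v_{a\nu}\hat y_{a\nu'}$, $a\in Z_{\Pi_j}$.

The number $h/e$ of values of $\nu$ is divisible by $2^j$. Divide these values into batches of $2^j$. On each batch, the map $\tilde v\mapsto\hat v$ has the matrix

$$\Phi=\bigotimes_{i\le j}(F_{p_i}\oplus F_{p_i}),$$

indexed by $\prod_{i\le j}(Z_{p_i}\times\{0,1\})$. By Lemma A.1, after padding with identity layers, $\Phi=\Phi_1\cdots\Phi_\ell$. Here $\ell=O(\log d)$ and each factor is a Kronecker product of $j$ layers.

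Apply Lemma A.2 to every factor, and let $\Psi$ be the product of the results. Replacing the factors one at a time shows that

$$\operatorname{rank}_K(\Phi-\Psi)\le2\ell d^{-8}\,2^j\Pi_j.$$

Moreover, the two indices of a nonzero entry of $\Psi$ differ in at most $2\kappa\ell$ coordinates.

*The matrix $V_g$.* Impose on $v$ the conditions $(\Phi-\Psi)\tilde v=0$ in every batch. As rational linear conditions, they have rank at most

$$2e\cdot2\ell d^{-8}\,\Pi_j\,h/e\le8\ell p_d\,d^{-8}gh\le gh/d^6.$$

The matrices $\Phi_i$ have order $d^{O(d)}$. By Lemma A.1, their entries have size $d^{O(d)}$ once denominators are cleared. Hence a positive integer multiple of $\Phi-\Psi$ has entries of size $d^{O(d\ell)}$.

An equation $\xi=0$ in $K$ is equivalent to the equations $\operatorname{Tr}_{K/Q}(\zeta^i\xi)=0$ for $0\le i<2e$. Every power of $\zeta$ has an integer trace of absolute value at most $2e=d^{O(d)}$. Our conditions thus become integer equations with coefficients bounded by $d^{O(d\ell)}$. Each equation involves only one batch, and so only $d^{O(d)}$ variables, whatever the value of $h$. A maximal independent subset of these equations forms $V_g$.

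*The matrix $S_g$.* Express (A.1) through the products $\hat v_{a\nu}\hat y_{a\nu'}$, and then replace $\Phi$ by $\Psi$ in computing $\hat v$ and $\hat y$. The result is a $Q$-bilinear map with values in $Q[z]$. Let $S_g$ be its matrix. It agrees with $v(z)y(z)$ when $V_gv=V_gy=0$.

The $(a,a')$ block of $S_g$ vanishes unless $a$ and $a'$ are congruent modulo all but at most $4\kappa\ell$ of the primes $p_1,\dots,p_j$. For a given $a$, this leaves at most

$$(1+dp_d)^{4\kappa\ell}=\exp O(d^{1/2}\log^{5/2}d)$$

values of $a'$. ∎

**Proof of Lemma 3.1:** Let $s$ be the power of two with $\Pi_d/2<s\le\Pi_d$. Take $h_0$ and $\Delta$ as above, increasing $\Delta$ to an integer at least $d$ if necessary.

For each power of two $g\le s/4$, divide the $s$ blocks into consecutive runs of $g$ blocks. Impose the equations of $V_g$ on the restriction of a vector to each run, and let $V$ consist of all these equations. It has at most $(M/d^6)\log s\le M/d^4$ rows, which proves (a).

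Set $S=0$ on the blocks $(a,a')$ with $a<a'$. Set $S=H$ on the blocks with $a-a'\in\{0,1\}$. These entries satisfy (c).

For $a\ge a'+2$, let $g$ be the largest power of two with

$$\lfloor a/g\rfloor-\lfloor a'/g\rfloor\ge2.$$

Then $g\le s/4$, and the difference on the left is 2 or 3. Every pair of blocks from the same two runs of length $g$ yields the same $g$. The remaining part of the matrix is therefore partitioned into squares, each the product of two runs. A block row meets at most two squares of each size.

Consider a square of side $gh$ whose rows start at index $t_0$ and whose columns start at index $i_0$. On it, $H$ is $z^{t_0+i_0}$ times the matrix of the product $v(z)y(z)$. Set $S=z^{t_0+i_0}S_g$ there. Summing the identity of Lemma A.3 over the squares gives (b).

Since $t_0\ge i_0+2gh$, every column $i$ of the square satisfies $t_0+i_0\ge2i+2$. This gives (c). Finally, (d) holds with $\sigma=2+2\lceil\sigma_0\rceil\log s$. ∎

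## References

1. J. Alman, "Kronecker Products, Low-Depth Circuits, and Matrix Rigidity", *Proc. 53rd ACM Symposium on Theory of Computing* (2021).
2. J. Alman and R. Williams, "Probabilistic Rank and Matrix Rigidity", *Proc. 49th ACM Symposium on Theory of Computing* (2017).
3. L. I. Bluestein, "A Linear Filtering Approach to the Computation of Discrete Fourier Transform", *IEEE Trans. Audio and Electroacoustics*, 18 (1970), 451–455.
4. H. L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof, "Deterministic Single Exponential Time Algorithms for Connectivity Problems Parameterized by Treewidth", *Information and Computation*, 243 (2015), 86–111.
5. P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan (1983).
6. P. J. Carstensen, "Complexity of Some Parametric Integer and Network Programming Problems", *Mathematical Programming*, 26 (1983), 64–75.
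7. Z. Dvir and A. Liu, "Fourier and Circulant Matrices Are Not Rigid", *Theory of Computing*, 16 (2020); arXiv:1902.07334.
8. M. L. Fisher and J. F. Shapiro, "Constructive Duality in Integer Programming", Working Paper OR 008-72, MIT Operations Research Center (1972); *SIAM J. Appl. Math.*, 27 (1974), 31–52.
9. K. Gajjar and J. Radhakrishnan, "Parametric Shortest Paths in Planar Graphs", *Proc. 60th IEEE Symposium on Foundations of Computer Science* (2019).
10. R. E. Gomory, "Some Polyhedra Related to Combinatorial Problems", *Linear Algebra and Its Applications*, 2 (1969), 451–558.
11. I. J. Good, "The Interaction Algorithm and Practical Fourier Analysis", *J. Royal Statistical Society B*, 20 (1958), 361–372.
12. D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley (1980).
13. P. Hrubeš and A. Yehudayoff, "Shadows of Newton Polytopes", *Proc. 36th Computational Complexity Conference* (2021), 9:1–9:23.
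14. P. Koiran, N. Portier, S. Tavenas and S. Thomassé, "A τ-Conjecture for Newton Polygons", *Foundations of Computational Mathematics*, 15 (2015), 185–197.
15. L. Nemesch, S. Ruzika, C. Thielen and A. Wittmann, "A Survey of Exact and Approximation Algorithms for Linear-Parametric Optimization Problems", arXiv:2501.11544.
16. J. E. Olson, "A Combinatorial Problem on Finite Abelian Groups, I", *J. Number Theory*, 1 (1969), 8–10.
17. F. Petrov, "Combinatorial Results Implied by Many Zero Divisors in a Group Ring", arXiv:1606.03256.
18. W. Sawin and T. Tao, "Notes on the 'Slice Rank' of Tensors", *What's New* (blog), August 2016.
19. A. Schönhage and V. Strassen, "Schnelle Multiplikation großer Zahlen", *Computing*, 7 (1971), 281–292.
20. "A Disproof of the τ-Conjecture for Newton Polygons", arXiv:2612.49731.
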